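\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pd}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\ed}{\,\mathrm{d}}
\newcommand{\Tan}{\mathrm{Tan}}
\newcommand{\en}{\mathcal{E}}

\title{Quasigeodesic extrapolation in the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that every minimizing geodesic of the Wasserstein space can be continued for all times as a quasigeodesic, that is, with constant speed and with the comparison inequalities of a geodesic. More generally, a complete quasigeodesic starts in every tangent direction. This is the Wasserstein counterpart of the Perelman--Petrunin existence theorem, which we show to be false for general infinite-dimensional Alexandrov spaces. We also prove that quasigeodesics are exactly the constant-speed weak solutions of the geodesic equation of Otto calculus, so that this equation is globally solvable for arbitrary data. In any dimension, the continuation of a geodesic can be chosen to be a potential solution of the pressureless Euler system.
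\end{abstract}

\maketitle

\section{Introduction}

A complete geodesic space $(M,\mathsf d)$ has nonnegative curvature in the sense of Alexandrov if every minimizing geodesic $\gamma$ of speed $c$ satisfies
\begin{equation}\label{eq:concave}
t\mapsto \mathsf d^2(\gamma(t),y)-c^2t^2 \quad\text{is concave, for all } y\in M .
\end{equation}
A Lipschitz curve in such a space, minimizing or not, is a \emph{quasigeodesic} of speed $c$ if it satisfies \eqref{eq:concave} and
\begin{equation}\label{eq:speed}
\lim_{h\to0}\frac{\mathsf d(\gamma(t+h),\gamma(t))}{|h|}=c\quad\text{for a.e. } t .
\end{equation}
On a Riemannian manifold these curves are the solutions of the geodesic equation, and in a convex body they include the billiard trajectories. In a singular space a geodesic may have no locally minimizing continuation, and quasigeodesics are the standard substitute. The reason is a theorem of Perelman and Petrunin \cite{PP}, \cite[Section 5 and Appendix A]{Petrunin}: if $M$ has \emph{finite dimension}, a quasigeodesic defined on all of $\R$ starts from every point in every direction.

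We study the same question when $M$ is the space $\Pd$ of probability measures with finite second moments, with the distance
\[
W_2^2(\mu,\nu)\coloneqq\min_{\pi\in\Gamma(\mu,\nu)}\int|x-y|^2\ed\pi(x,y),
\]
where $\Gamma(\mu,\nu)$ denotes the set of couplings. This space has nonnegative curvature \cite[Theorem 7.3.2]{AGS} and infinite dimension. Gallou\"et, Natale and Todeschi \cite{GNT} continue a geodesic from $\nu_0$ to $\nu_1$ up to any time $t>1$ by its \emph{metric extrapolation} $\nu_t$, the unique solution of
\begin{equation}\label{eq:P}\tag{$\mathcal P$}
\min_{\sigma\in\Pd}\mathcal F_t(\sigma),\qquad \mathcal F_t(\sigma)\coloneqq\frac{W_2^2(\sigma,\nu_1)}{2(t-1)}-\frac{W_2^2(\sigma,\nu_0)}{2t}.
\end{equation}
This continuation is canonical, but it may slow down. For example, it stops if $\nu_1$ is the Dirac mass at the barycenter of $\nu_0$. Our goal is to show that a continuation satisfying both \eqref{eq:concave} and \eqref{eq:speed} always exists, and to identify the equation it solves.

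\subsection{Quasigeodesics in the Wasserstein space}
We describe initial data by a pair $(X,V)$ of square-integrable random vectors in $\R^d$, and write $\|\cdot\|$ for the $L^2$ norm. The \emph{Lagrangian extrapolation} is the curve
\begin{equation}\label{eq:free}
\omega_t\coloneqq\mathrm{law}(X_t),\qquad X_t\coloneqq X+tV .
\end{equation}
The minimizing geodesics on $[0,1]$ are the curves of this form for which $(X,X+V)$ is an optimal coupling \cite[Theorem 7.2.2]{AGS}. Every element of the tangent cone of $\Pd$ is the initial velocity of a curve \eqref{eq:free}; see \cite[Section 12.4]{AGS} and \cite{GigliTan}.

The curve $\omega$ always satisfies \eqref{eq:concave} with $c=\|V\|$, since the function in question is an infimum of affine functions. However, it loses speed when streams of particles overlap, and also when they slide along each other (see Section \ref{sec:squares}).

Our main result, Theorem \ref{th:main}, states that for every $(X,V)$ and every $\varepsilon>0$ there is a quasigeodesic $\mu:[0,\infty)\to\Pd$ of speed $\|V\|$ such that
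\[
W_2(\mu_t,\omega_t)\le\varepsilon t\quad\text{for all } t\ge0,\qquad W_2(\mu_t,\omega_t)=o(t)\quad\text{as } t\to0^+ .
\]
It follows that the Perelman--Petrunin theorem holds in $\Pd$, and that every minimizing geodesic extends to a quasigeodesic on $\R$ (Corollary \ref{cor:ext}). The curvature bound alone cannot give this. In Theorem \ref{th:counter} we construct a compact convex subset of a Hilbert space containing a segment with no such extension.

\subsection{The geodesic equation}
A Lipschitz curve $\mu$ in $\Pd$ has a unique velocity field $v_t$ in the $L^2(\mu_t)$ closure of gradients, called its tangent velocity. In Otto's Riemannian calculus \cite{Otto,GigliSecond}, the acceleration of $\mu$ is the projection of $\partial_tv+\nabla v\,v$ on gradients. Its vanishing has the weak form
\begin{equation}\label{eq:G}\tag{$\mathcal G$}
\frac{\mathrm d}{\mathrm dt}\int\langle\nabla\zeta,v_t\rangle\ed\mu_t=\int\langle\nabla^2\zeta\,v_t,v_t\rangle\ed\mu_t\qquad\forall\,\zeta\in C_c^\infty(\R^d),
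\end{equation}
in the sense of distributions in time. We prove that a curve of constant speed is a quasigeodesic if and only if it solves \eqref{eq:G} (Theorem \ref{th:equiv}). In this weak sense, the Wasserstein space is geodesically complete.

Replacing $\nabla\zeta$ in \eqref{eq:G} by an arbitrary vector field gives a stronger condition, the pressureless Euler system
\begin{equation}\label{eq:euler}
\partial_t\mu+\mathrm{div}(\mu v)=0,\qquad\partial_t(\mu v)+\mathrm{div}(\mu\,v\otimes v)=0 .
\end{equation}
In dimension one, the metric extrapolation is the sticky solution of \eqref{eq:euler} \cite{GNT}. We show that in every dimension a minimizing geodesic has a quasigeodesic extension whose tangent velocity solves \eqref{eq:euler} (Theorem \ref{th:euler}).

\subsection{Redistribution of the energy}
At a purely atomic measure every vector field is tangent, so a flow carried by countably many lines loses no speed. Steering the particles onto such lines, while conserving momentum, costs an arbitrarily small amount of kinetic energy. This cost has to be paid at infinitely many times, accumulating at the instant when $\omega$ begins to lose speed. We pay for it with the part of $V$ that is orthogonal to gradients. This part is responsible for the loss of speed, and it can be removed without affecting \eqref{eq:G}.

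The difficulty is that this part is no longer available once the flow is atomic. We therefore construct countably many flows, each of which releases energy at a single time, and returns to a diffuse state at that time if necessary. A suitable mixture of these flows has nonincreasing energy. An independent random kick then makes the energy constant.

\subsection{Related works}
The metric extrapolation was introduced in \cite{GNTbdf} to discretize gradient flows, and its convex formulations were obtained in \cite{GNT}. It was further studied in \cite{BL,KKN}, and generalized to several measures in \cite{JZ,GNTsigned}. The gradient flow of the opposite squared distance, which is compared with it in \cite{GNT}, is the gradient exponential of Alexandrov geometry \cite[Section 3]{Petrunin}. Gradient curves are available in infinite dimension, whereas the construction of quasigeodesics in \cite{PP,Petrunin} is finite-dimensional. To our knowledge, neither the existence of quasigeodesics in $\Pd$ nor its failure in general has appeared before.

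For the one-dimensional theory of \eqref{eq:euler} we refer to \cite{BG,NS}. In higher dimension, sticky solutions may fail to exist \cite{BN}, they exist for generic data \cite{BD}, and measure-valued solutions exist for all data \cite{CSW}. The constraint that is central here is that the velocity be tangent. It does not follow from \eqref{eq:euler} and the conservation of energy, even for potential initial data.

The idea of using an energy defect to produce exact, non-unique weak solutions comes from the work of De Lellis and Sz\'ekelyhidi on incompressible fluids \cite{DLS}; see \cite{Sz} for vortex sheets and \cite{DW} for arbitrary data. Our construction is different, and relies on atomic measures and mixtures. The unbiased rounding in Lemma \ref{lem:round} is a standard device, used for instance in \cite{PW}. The counterexample adapts the infinite chain of collisions of \cite{Lar}, with additional walls that prevent the energy from coming back.

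\subsection{Structure of the paper}
Section \ref{sec:prop} contains the equivalence with \eqref{eq:G}, and Section \ref{sec:exist} the existence theorem. Section \ref{sec:euler} deals with the pressureless Euler system. Section \ref{sec:examples} gives examples of loss of speed and the counterexample in Hilbert space.

\section{Main properties and Eulerian formulation}\label{sec:prop}

In this section we recall how to compute the speed of a curve of measures, and then characterize quasigeodesics. Throughout the paper $\zeta$ denotes a function in $C_c^\infty(\R^d)$, and probability spaces are enlarged whenever needed.

\subsection{Tangent velocities}
Let $\Tan_\mu$ be the closure of the gradients $\nabla\zeta$ in $L^2(\mu;\R^d)$. By \cite[Theorem 8.3.1 and Proposition 8.4.5]{AGS}, a Lipschitz curve $\mu$ has a Borel velocity field $v_t\in\Tan_{\mu_t}$, unique for a.e.\ $t$, such that
\begin{equation}\label{eq:cont}
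\frac{\mathrm d}{\mathrm dt}\int\zeta\ed\mu_t=\int\langle\nabla\zeta,v_t\rangle\ed\mu_t .
\end{equation}
Moreover, its speed is $\|v_t\|_{L^2(\mu_t)}$ for a.e.\ $t$. By separability in the $C^1$ norm, \eqref{eq:cont} holds pointwise outside a null set of times that does not depend on $\zeta$.

Given a random vector $Y$, we denote by $\Pi_Y$ the orthogonal projection in $L^2$ onto the closure of the set of all $\nabla\zeta(Y)$.

\begin{lemma}\label{lem:tan}
\begin{enumerate}
\item Let $Y_t=Y_0+\int_0^tU_s\ed s$, with $Y_0\in L^2$ and $U$ a measurable process bounded in $L^2$. Then $\mu_t=\mathrm{law}(Y_t)$ is a Lipschitz curve, and $v_t(Y_t)=\Pi_{Y_t}U_t$ for a.e.\ $t$.
\item If $\mu\in\Pd$ is purely atomic, then $\Tan_\mu=L^2(\mu;\R^d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The curve is Lipschitz since $W_2(\mu_s,\mu_t)\le\|Y_s-Y_t\|$. Differentiating $\E\,\zeta(Y_t)$ and comparing with \eqref{eq:cont}, we find $\E\langle\nabla\zeta(Y_t),U_t-v_t(Y_t)\rangle=0$ for a.e.\ $t$ and all $\zeta$. This gives (1).

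For (2), fix $x_0,e\in\R^d$ and $\chi\in C_c^\infty(\R^d)$ with $\chi(0)=1$. The gradients of $x\mapsto\chi((x-x_0)/r)\langle e,x-x_0\rangle$ are uniformly bounded, and converge pointwise to $e\mathbf 1_{\{x_0\}}$ as $r\to0$. These limits span a dense subspace of $L^2(\mu;\R^d)$.
\end{proof}

In particular, for a.e.\ $t$ the squared speed of the Lagrangian extrapolation is $\|V\|^2-\kappa(t)$, where
\begin{equation}\label{eq:kappa}
\kappa(t)\coloneqq\|V-\Pi_{X_t}V\|^2=\inf_\zeta\|V-\nabla\zeta(X_t)\|^2 .
\end{equation}
The function $\kappa$ is upper semi-continuous, hence measurable.

\subsection{Equivalence with the geodesic equation}
Condition \eqref{eq:concave} involves differences of squared distances. As for problem \eqref{eq:P} in \cite{GNT}, Kantorovich duality reduces it to a statement about integrals of convex functions. Here these functions are convex jointly in time and space.

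\begin{theorem}\label{th:equiv}
A Lipschitz curve in $\Pd$ with constant speed $c$ is a quasigeodesic if and only if its tangent velocity satisfies \eqref{eq:G}.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:G} holds. For $\Psi\in C^2(\R\times\R^d)$ with bounded Hessian, we claim that in the sense of distributions
\begin{equation}\label{eq:Psi}
\frac{\mathrm d^2}{\mathrm dt^2}\int\Psi(t,x)\ed\mu_t(x)=\int\big\langle\nabla^2_{t,x}\Psi\,(1,v_t),(1,v_t)\big\rangle\ed\mu_t .
\end{equation}
For a smooth product $\Psi=\alpha(t)\zeta(x)$ this follows from \eqref{eq:cont}, \eqref{eq:G} and the Leibniz rule. It extends to $C_c^2$ by density. In general, we multiply $\Psi$ by a cutoff at scale $R$. The Hessians remain uniformly bounded, and we let $R\to\infty$ by dominated convergence.

Taking $\Psi=|x|^2$ gives
\begin{equation}\label{eq:virial}
\frac{\mathrm d^2}{\mathrm dt^2}\int|x|^2\ed\mu_t=2c^2 .
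\end{equation}
Hence it suffices to show that $m(t)\coloneqq\max_{\pi\in\Gamma(\mu_t,\sigma)}\int\langle x,y\rangle\ed\pi$ is convex for every $\sigma$. By density we can assume that $\sigma=\sum_{j=1}^Nb_j\delta_{y_j}$. By duality,
\[
m(t)=\inf_{g\in\R^N}\int\Big[\max_j\big(\langle x,y_j\rangle-g_j\big)+\sum_jb_jg_j\Big]\ed\mu_t(x).
\]
Given $t_0<t_1$ and $\varepsilon>0$, let $t\mapsto g(t)$ be affine and $\varepsilon$-optimal at both $t_0$ and $t_1$. With $g=g(t)$, the integrand is a convex Lipschitz function $\Psi$ of $(t,x)$. Applying \eqref{eq:Psi} to its mollifications, we see that $t\mapsto\int\Psi(t,\cdot)\ed\mu_t$ is convex. This function lies above $m$, and below $m+\varepsilon$ at $t_0$ and $t_1$. Therefore $m$ is convex.

Conversely, let $\mu$ be a quasigeodesic. Fix $\zeta$, a bound $L$ for the operator norm of $\nabla^2\zeta$, and $\varepsilon\in\R$ with $|\varepsilon|L\le1/2$. Set
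\[
f(t)\coloneqq\int\zeta\ed\mu_t,\qquad Q(t)\coloneqq\int\langle\nabla^2\zeta\,v_t,v_t\rangle\ed\mu_t .
\]
Let $B(s,t)$ be the optimal transport cost from $\mu_s$ to $\mu_t$ for
\[
k(x,y)\coloneqq|y-x|^2+2\varepsilon\big(\zeta(y)-\zeta(x)-\langle\nabla\zeta(x),y-x\rangle\big),
\]
and note that $\frac12|y-x|^2\le k(x,y)\le\frac32|y-x|^2$. The map $\mathrm{Id}+\varepsilon\nabla\zeta$ is a homeomorphism. For $\sigma=(\mathrm{Id}+\varepsilon\nabla\zeta)_\#\mu_s$, expanding the square thus gives
\[
W_2^2(\mu_t,\sigma)=B(s,t)-2\varepsilon\big(f(t)-f(s)\big)+\varepsilon^2\int|\nabla\zeta|^2\ed\mu_s .
\]
Since $B(s,s)=0$, condition \eqref{eq:concave} implies
\begin{equation}\label{eq:second}
c^2+\varepsilon\,\frac{f(s+h)+f(s-h)-2f(s)}{h^2}\ \ge\ \frac{B(s,s+h)+B(s,s-h)}{2h^2}\ \ge\ 0 .
\end{equation}

Let $s$ be a time at which \eqref{eq:cont} holds, $v_s\in\Tan_{\mu_s}$ and $\|v_s\|_{L^2(\mu_s)}=c$. Let $\beta_h$ be the image of an optimal plan for $B(s,s+h)$ under $(x,y)\mapsto(x,u)$, with $u=(y-x)/h$. We have $\int|u|^2\ed\beta_h\le3c^2$. Along a sequence realizing the lower limit of $B(s,s+h)/h^2$, we can therefore assume that $\beta_h$ converges narrowly to some $\beta$. The functions $k(x,x+hu)/h^2$ are nonnegative and converge locally uniformly, so
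\[
\liminf_{h\to0}\frac{B(s,s+h)}{h^2}\ge\int\big\langle(\mathrm{Id}+\varepsilon\nabla^2\zeta(x))u,u\big\rangle\ed\beta(x,u).
\]
By \eqref{eq:cont} and Taylor's formula, $z\coloneqq u-v_s(x)$ is orthogonal in $L^2(\beta)$ to the gradients of all test functions of $x$, hence to $v_s$. The last integral is then at least
\[
c^2+\varepsilon Q(s)+\tfrac12\|z\|^2-2|\varepsilon|Lc\|z\|\ \ge\ c^2+\varepsilon Q(s)-2\varepsilon^2L^2c^2 .
\]
We integrate \eqref{eq:second} against a nonnegative test function of $s$ and apply Fatou's lemma. This gives $\varepsilon f''\ge\varepsilon Q-2\varepsilon^2L^2c^2$ in the sense of distributions. Dividing by $|\varepsilon|$ and letting $\varepsilon\to0$ with both signs, we obtain $f''=Q$, which is \eqref{eq:G}.
\end{proof}

\begin{remark}[Link with the metric extrapolation]
Let $\mu$ be a quasigeodesic extending a minimizing geodesic from $\nu_0$ to $\nu_1$, so that $c=W_2(\nu_0,\nu_1)$. Condition \eqref{eq:concave} at the times $0<1<t$ reads
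\[
W_2^2(\mu_t,\sigma)\le t(t-1)\big(c^2+2\mathcal F_t(\sigma)\big)\qquad\forall\,\sigma\in\Pd .
\]
Each $\sigma$ is thus the center of a ball containing all quasigeodesic extensions at time $t$, and problem \eqref{eq:P} selects the smallest of these balls. If the geodesic has a minimizing extension up to time $t$, the smallest radius is zero and $\mu_t=\nu_t$.
\end{remark}

\section{Existence of quasigeodesics}\label{sec:exist}

In this section we fix a square-integrable pair $(X,V)$ and set
\[
c\coloneqq\|V\|,\qquad a\coloneqq\sup\{t\ge0\;:\;\kappa=0\text{ a.e. on }(0,t)\}.
\]
If $a=\infty$, the Lagrangian extrapolation is already a quasigeodesic. In Sections \ref{sec:broken} and \ref{sec:blocks} we suppose that $a<\infty$.

\subsection{Broken flows}\label{sec:broken}
Let $S\subset(a,a+1)$ be countable. Consider random vectors $(J_s)_{s\in S}$, defined jointly with $(X,V)$, such that $\Sigma\coloneqq\sum_s|J_s|$ belongs to $L^2$. We regard them as jumps of the velocity, and set
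\[
U_t\coloneqq V+\sum_{s\le t}J_s,\qquad U_{s-}\coloneqq U_s-J_s,\qquad Y_t\coloneqq X+\int_0^tU_r\ed r .
\]
We call this a \emph{broken flow} if
\begin{equation}\label{eq:balance}
\E\langle J_s,\nabla\zeta(Y_s)\rangle=0\qquad\text{for all } s\in S\text{ and all }\zeta .
\end{equation}
The product rule along each path then gives
\begin{equation}\label{eq:kinetic}
\E\langle\nabla\zeta(Y_t),U_t\rangle=\E\langle\nabla\zeta(X),V\rangle+\int_0^t\E\langle\nabla^2\zeta(Y_r)U_r,U_r\rangle\ed r .
\end{equation}
Expanding the square, we also have
\begin{equation}\label{eq:energy}
\|U_t\|^2=c^2+\sum_{s\le t}\en_s,\qquad\en_s\coloneqq\|U_s\|^2-\|U_{s-}\|^2 .
\end{equation}
All the series converge absolutely because $\Sigma\in L^2$.

A jump is \emph{centered} if $\E[J_s\,|\,X,V,(J_r)_{r<s}]=0$. Such a jump satisfies \eqref{eq:balance}, and $\en_s=\|J_s\|^2$. A broken flow is \emph{discrete} if there is a countable set of affine maps $\R\to\R^d$ which, for a.e.\ $t>a$, almost surely contains the map $r\mapsto Y_t+(r-t)U_t$.

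A \emph{mixture} of countably many broken flows is obtained by taking a convex combination of the joint laws of $(X,V,(J_s)_s)$. It is a broken flow provided that its $\Sigma$ is in $L^2$. Its energy jumps $\en_s$ are the same convex combination of those of the components, and it is discrete if all the components are.

The next lemma reduces our problem to finding a discrete flow whose energy does not increase.

\begin{lemma}\label{lem:restore}
Suppose that a discrete broken flow satisfies $\en_s\le0$ for all $s\in S$. Then there is a discrete broken flow $(\tilde J_s)_s$ with
\[
\|\tilde\Sigma\|\le\|\Sigma\|+\sqrt{2c\|\Sigma\|}
\]
such that $\mu_t=\mathrm{law}(\tilde Y_t)$ is a quasigeodesic of speed $c$ on $[0,\infty)$, and $\tilde U_t=v_t(\tilde Y_t)$ for a.e.\ $t$.
\end{lemma}

\begin{proof}
Let $D\coloneqq-\sum_s\en_s=c^2-\|U_{a+1}\|^2$, so that $0\le D\le2c\|\Sigma\|$. If $D=0$ we keep the given flow. Otherwise, take a random time $\tau$ with $\mathbb P(\tau=s)=-\en_s/D$ and a uniform sign $\theta$, independent of each other and of the flow. For a fixed unit vector $e$, set
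\[
\tilde J_s\coloneqq J_s+\theta\sqrt D\,\mathbf 1_{\{\tau=s\}}e,\qquad\text{so that}\qquad\tilde Y_t=Y_t+\theta\sqrt D\,(t-\tau)_+e .
\]
Conditioning on $(\tau,\theta)$ and applying \eqref{eq:balance} to translates of $\zeta$, we get $\E\langle J_s,\nabla\zeta(\tilde Y_s)\rangle=0$. The added term contributes zero as well, since $\tilde Y_s=Y_s$ on $\{\tau=s\}$ and $\theta$ is symmetric. Hence we have a broken flow. It is discrete because $(\tau,\theta)$ takes countably many values. By \eqref{eq:energy},
\[
\|\tilde U_t\|^2=\|U_t\|^2+D\,\mathbb P(\tau\le t)=c^2 .
\]

Two distinct affine maps agree at no more than one time. Thus, for a.e.\ $t>a$, the measure $\mu_t$ is purely atomic and $\tilde U_t$ is a function of $\tilde Y_t$. Lemma \ref{lem:tan} gives $\tilde U_t=v_t(\tilde Y_t)$. The same holds for a.e.\ $t<a$, since $\kappa(t)=0$. So $\mu$ has speed $c$, and \eqref{eq:kinetic} implies \eqref{eq:G}. We conclude by Theorem \ref{th:equiv}.
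\end{proof}

Any flow can be made discrete, immediately after a given time $b$, by arbitrarily small centered jumps. We refer to this operation as \emph{rounding after $b$}.

\begin{lemma}\label{lem:round}
Let $Y,U$ be random vectors, let $s_1>s_2>\dots$ converge to $b$, and let $(\delta_k)_k$ be positive and summable. There exist random vectors $J_k$ with $|J_k|\le\delta_k$ such that:
\begin{enumerate}
\item $J_k$ has zero mean conditionally on $(J_j)_{j>k}$, on $(Y,U)$ and on all previously defined variables;
\item the affine pieces of the path
\[
y(t)\coloneqq Y+(t-b)U+\sum_k(t-s_k)_+J_k,\qquad t>b,
\]
belong almost surely to a fixed countable set of affine maps.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $s_0\coloneqq s_1+1$, and consider the lattices $\Lambda_k\coloneqq d^{-1/2}\delta_k(s_{k-1}-s_k)\mathbb Z^d$. By rounding each coordinate at random, any point can be written as the mean of a random vertex of a cell of $\Lambda_k$ containing it.

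Fix $N$, and let $J_k=0$ for $k>N$. For $k=N,\dots,1$ in this order, let $P_k$ be the value that $y(s_{k-1})$ would take if $J_k$ were zero. Draw a vertex $P_k'\in\Lambda_k$ as above, with conditional mean $P_k$, and set $J_k\coloneqq(P_k'-P_k)/(s_{k-1}-s_k)$. Then $|J_k|\le\delta_k$ and, for $k\le N$,
\begin{equation}\label{eq:round}
y(s_{k-1})\in\Lambda_k,\qquad\E\big[J_k\,g(Y,U,(J_j)_{j>k})\big]=0
\end{equation}
for every bounded continuous $g$.

As $N$ varies, the laws of $(Y,U,(J_k)_k)$ are tight on $\R^{2d}\times\prod_k\overline B(0,\delta_k)$. Each $y(s_{k-1})$ is a continuous function on this space, and $\Lambda_k$ is closed. Hence any limit law satisfies \eqref{eq:round} for all $k$. We realize it so that $(J_k)_k$ is independent of the other variables conditionally on $(Y,U)$, which gives (1). Each affine piece of $y$ is determined by two lattice points, which gives (2).
\end{proof}

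\subsection{Extraction and storage of energy}\label{sec:blocks}
A \emph{tolerance} is a family $(\delta_s)_{s\in S}$ of positive numbers with sum at most one. Given a tolerance, a jump $J_s$ is \emph{small} if it is centered and $|J_s|\le\delta_s$. In that case $\en_s\le\delta_s^2$.

In the next two lemmas $S$ is dense in $(a,a+1)$, and all jumps that are not specified are zero. Both lemmas produce a drop of energy whose size does not depend on the tolerance.

\begin{lemma}[Extraction]\label{lem:extract}
Let $t\in S$ with $\kappa(t)>0$. For every tolerance there is a discrete broken flow whose jumps at all $s\ne t$ are small, and such that
\[
\en_t\le-2^{-d-1}\kappa(t),\qquad\|J_t\|\le c .
\]
\end{lemma}

\begin{proof}
We may reduce the tolerance so that $2c\sum_s\delta_s\le2^{-d-1}\kappa(t)$. Choose $r_1<r_2<\dots$ in $S$ converging to $t$, and $\rho>0$ with $2\sqrt d\,\rho\le(t-r_1)\delta_{r_1}$.

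We first round after $a$, using small jumps at times $s_k<r_1$ of total size at most $\rho$. Their contribution to the position at time $t$ is $R\coloneqq\sum_k(t-s_k)J_{s_k}$, and $|R|\le\rho$.

Next we make the flow diffuse at time $t$, keeping it discrete before. Let $Z$ be uniform on $[-2\rho,2\rho]^d$ and independent of all previous variables. Let $Z_0=0$. For $k\ge1$, let $Z_k$ be the conditional expectations of $Z$ along nested finite partitions of this cube, chosen so fine that
\[
|Z-Z_k|\le(t-r_{k+1})\,\delta_{r_{k+1}} .
\]
This bound also holds for $k=0$, by the choice of $\rho$. Since $Z_{k}-Z_{k-1}$ is a conditional expectation of $Z-Z_{k-1}$, the jumps
\[
J_{r_k}\coloneqq\frac{Z_k-Z_{k-1}}{t-r_k}
\]
are small. Each takes finitely many values, so only countably many lines are used on $(a,t)$. At time $t$ we have $Y_t=X_t+R+Z$.

Now set
\[
w\coloneqq V-\Pi_{X_t}V,\qquad G\coloneqq\{R+Z\in[-\rho,\rho]^d\},\qquad J_t\coloneqq-\mathbf 1_G\,w .
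\]
Conditionally on $(X,V,R)$, the density of $R+Z$ equals $(4\rho)^{-d}$ on the whole cube $[-\rho,\rho]^d$. Since $w$ is a function of $(X,V)$ and is orthogonal to gradients,
\[
\E\langle J_t,\nabla\zeta(Y_t)\rangle=-(4\rho)^{-d}\int_{[-\rho,\rho]^d}\E\langle w,\nabla\zeta(X_t+z)\rangle\ed z=0 .
\]
For the same reason, $G$ has probability $2^{-d}$ and is independent of $(X,V)$. Using $\|w\|^2=\E\langle w,V\rangle=\kappa(t)\le c^2$, we find
\[
\en_t=\E\big[\mathbf 1_G\big(|w|^2-2\langle w,U_{t-}\rangle\big)\big]\le-2^{-d}\kappa(t)+2c\sum_s\delta_s\le-2^{-d-1}\kappa(t).
\]
Finally, we round after $t$, starting from $(Y_t,U_t)$ and using small jumps.
\end{proof}

This construction spends some energy at times where $\kappa$ may vanish. The next lemma carries energy forward to those times.

\begin{lemma}[Storage]\label{lem:store}
Let $r<s$ belong to $S$, and suppose that $X_r$ is not almost surely constant. There are $b,C>0$ with the following property. For every tolerance there is a discrete broken flow whose jumps at all times other than $r$ and $s$ are small, and such that
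\[
\en_r\le C,\qquad\en_s\le-b,\qquad(\|J_r\|+\|J_s\|)^2\le C .
\]
\end{lemma}

\begin{proof}
We round after $a$, using small jumps at times before $r$. Let $P\coloneqq Y_r+(s-r)U_{r-}$, let $\theta$ be an independent uniform sign, and set
\[
J_r\coloneqq\frac{\theta P}{s-r},\qquad J_s\coloneqq\mathbf 1_{\{\theta=-1\}}\frac{Y_r-\E Y_r}{s-r}.
\]
Both jumps take countably many values, and $J_r$ is centered. On $\{\theta=-1\}$ we have $Y_s=0$ and $U_{s-}=-Y_r/(s-r)$, and $J_s$ replaces this velocity by its mean. Thus \eqref{eq:balance} holds at $s$, and
\[
\en_s=-\frac{\|Y_r-\E Y_r\|^2}{2(s-r)^2}\le-\frac{\|X_r-\E X_r\|^2}{2(s-r)^2}\eqqcolon-b ,
\]
where we used $\E[Y_r\,|\,X,V]=X_r$. Since $|Y_r-X_r|\le1$ and $|P-X_s|\le1$, we can take $C=(\|X_r\|+\|X_s\|+2)^2/(s-r)^2$.
\end{proof}

\subsection{The existence theorem}
We now combine these flows so that, at each time, the energy released exceeds the energy spent.

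\begin{theorem}\label{th:main}
Let $(X,V)$ be any square-integrable pair and let $\varepsilon>0$. There exists a quasigeodesic $\mu:[0,\infty)\to\Pd$ of speed $\|V\|$ such that:
\begin{enumerate}
\item $\mu_t=\omega_t$ for $t\le a$;
\item if $a<\infty$, then $W_2(\mu_t,\omega_t)\le\varepsilon(t-a)$ for $t\ge a$, and $W_2(\mu_t,\omega_t)=o(t-a)$ as $t\to a^+$;
\item for a.e.\ $t>0$ and all $\zeta$,
\[
\int\langle\nabla\zeta,v_t\rangle\ed\mu_t=\E\langle\nabla\zeta(X),V\rangle+\int_0^t\!\!\int\langle\nabla^2\zeta\,v_r,v_r\rangle\ed\mu_r\ed r .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $a=\infty$ we take $\mu=\omega$, and (3) is \eqref{eq:kinetic} for the flow with no jumps. Suppose that $a<\infty$. Then $(X,V)$ is not almost surely constant, so $X_r$ is almost surely constant for at most one $r$. By the definition of $a$, there is a sequence $t_n\in(a,a+1)$ decreasing strictly to $a$, with $\kappa(t_n)>0$ and $X_{t_n}$ not constant. Let $S$ be a countable dense subset of $(a,a+1)$ containing this sequence.

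We associate with each $s\in S$ a flow that releases energy at time $s$.
\begin{itemize}
\item If $s$ is one of the $t_n$, we use Lemma \ref{lem:extract}, and set $b_s\coloneqq2^{-d-1}\kappa(s)$ and $C_s\coloneqq c^2$.
\item Otherwise, we choose $r(s)<s$ among the $t_n$ and use Lemma \ref{lem:store}, whose constants we call $b_s$ and $C_s$.
\end{itemize}
These constants are fixed before the tolerance.

Let $0<\eta<1$. Choose weights $\lambda_s>0$, first for the times $t_n$ and then for the others, such that
\begin{equation}\label{eq:weights}
\sum_{s\in S}\lambda_s(1+C_s)\le\eta^2,\qquad\sum_{s\,:\,r(s)=t_n}\lambda_sC_s\le\tfrac12\lambda_{t_n}b_{t_n}\quad\forall\,n .
\end{equation}
Then choose a tolerance with
\[
\sum_s\delta_s\le\eta,\qquad\delta_s^2\le\tfrac12\lambda_sb_s\quad\forall\,s\in S .
\]
We mix the flows corresponding to this tolerance, with weights $\lambda_s$. The remaining weight is given to a flow obtained just by rounding after $a$ with small jumps. By Minkowski's inequality, the mixture satisfies
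\[
\|\Sigma\|\le\eta+\Big(\sum_s\lambda_sC_s\Big)^{1/2}\le2\eta .
\]

Consider its energy jump at a time $s$. The flow associated with $s$ contributes at most $-\lambda_sb_s$. The flows that store energy at time $s$ contribute at most $\frac12\lambda_sb_s$, by \eqref{eq:weights}. All other flows have a small jump at $s$, and together contribute at most $\delta_s^2$. Therefore $\en_s\le0$.

Lemma \ref{lem:restore} now provides a quasigeodesic of speed $c$. It satisfies (1), and also (3) by \eqref{eq:kinetic}. Moreover,
\[
W_2(\mu_t,\omega_t)\le\|\tilde Y_t-X_t\|\le(t-a)\Big\|\sum_{s\le t}|\tilde J_s|\Big\| .
\]
The last norm is at most $2\eta+2\sqrt{c\eta}$, and it tends to zero as $t\to a^+$ by dominated convergence. Taking $\eta$ small proves (2).
\end{proof}

\begin{corollary}\label{cor:ext}
Every quasigeodesic of $\Pd$ defined on a closed interval, and in particular every minimizing geodesic, extends to a quasigeodesic defined on $\R$. Every element of the tangent cone, at every point, is the right derivative at time zero of a quasigeodesic defined on $\R$.
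\end{corollary}

\begin{proof}
Let $\mu$ be a quasigeodesic of speed $c$ whose interval of definition has a finite right endpoint $b$. By Theorem \ref{th:equiv}, the function $t\mapsto\int\langle\nabla\zeta,v_t\rangle\ed\mu_t$ has a Lipschitz representative. Its limit at $b$ is linear in $\zeta$ and bounded by $c\|\nabla\zeta\|_{L^2(\mu_b)}$. It therefore equals $\int\langle\nabla\zeta,v\rangle\ed\mu_b$ for some $v$ with $\|v\|_{L^2(\mu_b)}\le c$.

Let $X$ have law $\mu_b$, let $\theta$ be an independent uniform sign, let $e$ be a unit vector, and set
\[
V\coloneqq v(X)+\theta\big(c^2-\|v\|_{L^2(\mu_b)}^2\big)^{1/2}e .
\]
Then $\|V\|=c$, and we continue $\mu$ after $b$ by the curve of Theorem \ref{th:main}. By point (3), equation \eqref{eq:G} holds across $b$, so the concatenation is a quasigeodesic. A left endpoint is treated by reversing time.

For the second claim, apply Theorem \ref{th:main} to a pair $(X,V)$ representing the given tangent vector. Since $W_2(\mu_t,\omega_t)=o(t)$, the curves $\mu$ and $\omega$ have the same right derivative at zero. Then extend $\mu$ to negative times.
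\end{proof}

\begin{remark}[Non-uniqueness]\label{rem:nonunique}
Suppose that $a<\infty$. Then $\omega$ is not a quasigeodesic, since by \eqref{eq:virial} its speed would have to be $\|V\|$. Letting $\varepsilon\to0$ in Theorem \ref{th:main}, we obtain infinitely many quasigeodesics with the same initial data, converging locally uniformly to $\omega$. In finite dimension, by contrast, limits of quasigeodesics are quasigeodesics \cite[Section 5.1]{Petrunin}.

Our curves are purely atomic for a.e.\ $t>a$. They conserve the total kinetic energy, but may transfer it between distant particles. We do not propose a criterion to select one of them.
\end{remark}

\section{Relation with the pressureless Euler system}\label{sec:euler}

The jump in Lemma \ref{lem:extract} may change the momentum by a divergence-free field. In this section we show that such jumps can be avoided when $(X,X+V)$ is an optimal coupling, which we assume from now on. Note that $a\ge1$ in this case.

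We say that a broken flow \emph{conserves momentum} if \eqref{eq:balance} holds with any $\xi\in C_c^\infty(\R^d;\R^d)$ in place of $\nabla\zeta$. Then \eqref{eq:kinetic} holds for all such $\xi$ as well. Centered jumps have this property. It is preserved by mixtures and, with the same proof, by the construction of Lemma \ref{lem:restore}.

Suppose that $a<\infty$, so that $c>0$. For $k\ge1$ let
\[
B_k\coloneqq\Big\{t\in(a,a+1)\;:\;W_2^2(\omega_t,\omega_{t+h})\le\Big(c^2-\frac1k\Big)h^2\ \text{ for all } 0<h\le\frac1k\Big\}.
\]
These sets are relatively closed, and they cover almost all $t\in(a,a+1)$ with $\kappa(t)>0$. The next lemma shows that at such times, displacing the particles by $h$ gives access to an energy of order $h$, at a cost of order $h^2$.

\begin{lemma}\label{lem:collide}
For every $k$ there is $m_k\in(0,1/k]$ with the following property. Suppose that $\inf S=a$, that $r<t$ belong to $S$, that $t\in B_k$, and that $0<h\le m_k(t-r)^2$. Then for every tolerance there is a discrete broken flow conserving momentum, whose jumps at all times other than $r$ and $t$ are small, and such that
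\[
\en_r\le\frac{16c^2h^2}{(t-r)^2},\qquad\en_t\le-m_kh,\qquad\|J_r\|+\|J_t\|\le10c .
\]
\end{lemma}

\begin{proof}
By gluing, there is a pair $(X',V')$ with the same law as $(X,V)$ such that $\|X'_{t+h}-X_t\|^2\le(c^2-1/k)h^2$. The triangle inequality and an expansion of the square give
\[
\|X'_t-X_t\|\le2ch,\qquad2\,\E\langle V',X'_t-X_t\rangle\le-h/k .
\]
Since $\E\langle V',V'-V\rangle=\frac12\|V'-V\|^2\ge0$, we also have $2\,\E\langle V',X'-X\rangle\le-h/k$. On the other hand, the optimality of $(X,X+V)$ gives $\|X'+V'-X\|^2\ge c^2$, that is,
\[
\|X'-X\|^2\ge-2\,\E\langle V',X'-X\rangle\ge h/k .
\]
As $t(V'-V)=(X_t'-X_t)-(X'-X)$, we deduce that
\begin{equation}\label{eq:shear}
(a+1)\|V'-V\|\ge\sqrt{h/k}-2ch .
\end{equation}

Let $q:\R^d\to\R^d$ be a Borel map with countable range and $|q(x)-x|\le ch$. Let $T$ be a random vector such that the law of $(X,V,T)$ is the average of the laws of $(X,V,q(X_t))$ and $(X',V',q(X_t))$. Then $\|T-X_t\|\le3ch$. For every function $g$,
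\[
\|V-g(T)\|^2=\tfrac12\|V-g(q(X_t))\|^2+\tfrac12\|V'-g(q(X_t))\|^2\ge\tfrac14\|V'-V\|^2 .
\]

We round after $a$, using small jumps at times before $r$ of total size at most $ch$. Let $P\coloneqq Y_r+(t-r)U_{r-}$, so that $\|T-P\|\le4ch$. The velocity that leads from $Y_r$ to $T$ is
\[
\hat U\coloneqq U_{r-}+\frac{T-P}{t-r},\qquad\text{and}\qquad\|\hat U-V\|\le\frac{5ch}{t-r}.
\]
With an independent uniform sign $\theta$, set
\[
J_r\coloneqq\theta\,\frac{T-P}{t-r},\qquad J_t\coloneqq\mathbf 1_{\{\theta=1\}}\big(\E[\hat U\,|\,T]-\hat U\big).
\]
Both jumps take countably many values. The first is centered, which gives the bound on $\en_r$. Since $h\le t-r$, we have $\|J_r\|\le4c$ and $\|J_t\|\le\|\hat U\|\le6c$.

On $\{\theta=1\}$ we have $Y_t=T$ and $U_{t-}=\hat U$. Hence $J_t$ conserves momentum, and $\en_t=-\frac12\|\hat U-\E[\hat U|T]\|^2$. By \eqref{eq:shear} and the bound $h/(t-r)\le\sqrt{m_kh}$,
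\[
\|\hat U-\E[\hat U|T]\|\ge\tfrac12\|V'-V\|-\frac{5ch}{t-r}\ge\sqrt h\,\Big(\frac1{2(a+1)\sqrt k}-6c\sqrt{m_k}\Big).
\]
It suffices to take $m_k$ so small that the last factor is at least $\sqrt{2m_k}$.
\end{proof}

\begin{theorem}\label{th:euler}
Every minimizing geodesic in $\Pd$ extends to a quasigeodesic $\mu:\R\to\Pd$ such that $\mu$ and its tangent velocity solve \eqref{eq:euler} in the sense of distributions on $\R\times\R^d$.
\end{theorem}

\begin{proof}
It suffices to extend forward in time. Indeed, the same argument applies to the reversed geodesic, the two extensions agree on $[0,1]$, and \eqref{eq:G} and \eqref{eq:euler} are local in time. If $a=\infty$ we take $\mu=\omega$. Suppose that $a<\infty$.

We first choose times decreasing to $a$ at which the constants of Lemma \ref{lem:collide} degenerate at most polynomially. By the definition of $a$, there are compact sets $A_j\subset B_{k_j}$ of positive Lebesgue measure $|A_j|$, with $\max A_j\to a$ and
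\[
g_j\coloneqq\min A_j-\max A_{j+1}>0 .
\]
Choose integers $n_1<n_2<\dots$ with $1/n_j<\min(m_{k_j},|A_j|)$ and $1/n_{j+1}\le g_j$. For $n_j\le n<n_{j+1}$, let $t_n$ be the smallest number such that $|A_j\cap(-\infty,t_n]|=1/n$. Then
\[
t_n\in A_j,\qquad m_{k_j}\ge\frac1n,\qquad t_n-t_{n+1}\ge\frac1{n(n+1)} .
\]

Let $h_n\coloneqq\exp(-(3/2)^n)$, so that $h_{n+1}=h_n^{3/2}$. For $N$ large and all $n\ge N$,
\begin{equation}\label{eq:hn}
h_n\le\frac1{n^3(n+1)^2},\qquad64c^2n^2(n+1)^3h_n^2\le h_{n+1}.
\end{equation}
Take $S=\{t_n:n\ge N\}$, the weights $\lambda_n=2^{N-1-n}$, and a tolerance with $\delta_{t_n}^2\le\lambda_nh_n/(2n)$. By the first inequality in \eqref{eq:hn}, Lemma \ref{lem:collide} applies with $(r,t,h)=(t_{n+1},t_n,h_n)$. We mix the resulting flows with weights $\lambda_n$. The mixture satisfies $\|\Sigma\|\le10c+1$.

At time $t_n$, the flow of index $n$ contributes at most $-\lambda_nh_n/n$ to the energy jump. The flow of index $n-1$, if present, contributes at most $\lambda_nh_n/(2n)$, by the second inequality in \eqref{eq:hn}. The others together contribute at most $\delta_{t_n}^2$. Thus $\en_{t_n}\le0$ for all $n\ge N$.

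Lemma \ref{lem:restore} gives a quasigeodesic equal to $\omega$ on $[0,a]$, which comes from a flow conserving momentum with $\tilde U_t=v_t(\tilde Y_t)$. Equation \eqref{eq:kinetic}, written for all vector fields $\xi$, is then the second equation of \eqref{eq:euler}. The first is \eqref{eq:cont}.
\end{proof}

\section{Particular examples}\label{sec:examples}

In this section we describe two ways in which the Lagrangian extrapolation loses speed. We then show that Corollary \ref{cor:ext} fails for general spaces of nonnegative curvature.

\subsection{Crossing and sliding}\label{sec:squares}
Let $d=1$, let $X$ be uniform on $[-2,-1]\cup[1,2]$, and let $V=-\mathrm{sign}(X)$. The curve $\omega$ is minimizing on $[0,1]$. For $1<t<2$ the two intervals overlap, so $V$ is not a function of $X_t$ and $\kappa(t)>0$.

Now let $d=2$ and $Q=[-2,-1]\times[0,1]$. Let $X$ be uniform on $Q\cup(-Q)$, with $V=(1,0)$ on $Q$ and $V=(-1,0)$ on $-Q$. The curve $\omega$ is again minimizing on $[0,1]$, with Brenier potential $\frac12(|x_1|-1)_+^2+\frac12x_2^2$. The two squares never overlap, so $\omega$ with the velocities $\pm(1,0)$ solves \eqref{eq:euler} for all times, with constant kinetic energy. For $1<t<2$, however, the squares share part of an edge. The velocity is not curl-free near the interior of this part, so it is not an $L^2$ limit of gradients, and $\kappa(t)>0$.

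In both cases $a=1$. The curve $\omega$ is not a quasigeodesic, and by Remark \ref{rem:nonunique} the geodesic has infinitely many quasigeodesic extensions.

\subsection{A geodesic with no quasigeodesic extension}
A closed convex subset of a Hilbert space has nonnegative curvature. In the example below, a billiard trajectory passes part of its energy from each coordinate to the next, and loses this part in finite time. By then the walls responsible for the transfers are out of reach.

\begin{theorem}\label{th:counter}
There exist a compact convex set $K\subset\ell^2$ and a unit-speed segment $[0,1/2]\to K$ which does not extend to a quasigeodesic of $K$ on $[0,T]$ for any $T>1$.
\end{theorem}

\begin{proof}
Let $(e_k)_{k\ge0}$ be the canonical basis; subscripts on points and curves denote coordinates. Set $\tau_k\coloneqq1-2^{-k}$ for $k\ge0$ and, for $k\ge1$,
\[
\alpha_k\coloneqq\tfrac12-2^{-k-1},\quad\beta_k\coloneqq(1-\alpha_k^2)^{1/2},\quad u_k\coloneqq\alpha_ke_0+\beta_ke_k,\quad l_k\coloneqq2^{-k}\beta_k .
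\]
Let $p:[0,1]\to\ell^2$ be the continuous curve with $p(0)=0$ and velocity $u_k$ on $(\tau_{k-1},\tau_k)$. On this interval $p_k$ increases from $0$ to $l_k$. Write $z_k\coloneqq p_0(\tau_k)$ and $z\coloneqq p_0(1)\in(0,1/2)$. Define
\[
H_k(x)\coloneqq\langle x-p(\tau_k),u_{k+1}-u_k\rangle=2^{-k-2}(x_0-z_k)+\beta_k(l_k-x_k)+\beta_{k+1}x_{k+1}.
\]
With $\varepsilon_k\coloneqq4^{-k-4}$, consider the compact convex sets
\[
K^0\coloneqq[0,1]\times\prod_{k\ge1}[-\varepsilon_k,l_k+\varepsilon_k],\qquad K\coloneqq\{x\in K^0: H_k(x)\ge0\ \ \forall\,k\ge1\}.
\]
For $x\in K^0$ we have
\begin{align}
x_k=0\quad&\Longrightarrow\quad H_k(x)\ge-2^{-k-3}+\tfrac34\,2^{-k}-\varepsilon_{k+1}>0,\label{eq:wall1}\\
x_0\ge z_{k+1}\quad&\Longrightarrow\quad H_k(x)\ge2^{-2k-5}-2\varepsilon_k>0 .\label{eq:wall2}
\end{align}
Hence $H_k(p(t))>0$ for $t\le\tau_{k-1}$ and for $t\ge\tau_{k+1}$. By affine interpolation, this holds for all $t\ne\tau_k$. In particular $p$ takes values in $K$.

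Suppose that $\gamma:[0,T]\to K$, with $T>1$, is a quasigeodesic equal to $p$ on $[0,1/2]$. We call a vector $e$ admissible on an open interval $I$ if there is $\delta>0$ such that $\gamma(s)+\delta e\in K$ for all $s\in I$. In this case, \eqref{eq:concave} with $y=\gamma(s)+\delta e$ gives
\[
2\delta\langle\gamma(s+h)+\gamma(s-h)-2\gamma(s),e\rangle\ge|\gamma(s+h)-\gamma(s)|^2+|\gamma(s-h)-\gamma(s)|^2-2h^2 .
\]
After division by $h^2$, the right-hand side is bounded and tends to zero for a.e.\ $s$. Thus $\langle\gamma,e\rangle$ is convex on $I$. Applying this to $\pm e_j$, with the convention $H_0\equiv1$, we obtain for $j\ge1$:
\begin{equation}\label{eq:affine}
\begin{gathered}
\gamma_j\text{ is affine near any time in }(0,T)\text{ at which}\\
-\varepsilon_j<\gamma_j<l_j+\varepsilon_j,\quad H_{j-1}(\gamma)>0\quad\text{and}\quad H_j(\gamma)>0 .
\end{gathered}
\end{equation}

We now prove by induction that $\gamma=p$ on $[0,\tau_k]$ for all $k\ge1$. Assume this for some $k$. Take a small open interval $I$ around $\tau_k$ on which the following constraints stay uniformly strict along $\gamma$: those of $K^0$ on $x_0,\dots,x_{k+1}$, and $H_j\ge0$ for $j\le k+1$, $j\ne k$.

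By \eqref{eq:affine}, $\gamma_j$ is constant on $I$ for $1\le j<k$. Next, let $j\ge k+2$ and suppose that $H_{j-1}(\gamma)>0$ on $I$. By \eqref{eq:wall1} and \eqref{eq:affine}, $\gamma_j$ is affine near each of its zeros in $I$. It vanishes before $\tau_k$, so it vanishes on $I$, and then $H_j(\gamma)>0$ on $I$. By induction on $j$, we get $\gamma_j=0$ on $I$ for all $j\ge k+2$.

On $I$, therefore, $\gamma$ moves only in the span of $e_0,e_k,e_{k+1}$. Let $n\coloneqq u_{k+1}-u_k$. By \eqref{eq:wall1} and the choice of $I$, every $e$ in this span with $\langle e,n\rangle\ge0$ is admissible. So the component of $\dot\gamma$ orthogonal to $n$ is constant, and $H_k(\gamma)$ is convex. The latter is nonnegative and vanishes at $\tau_k$, so it is nondecreasing afterwards. Since $|\dot\gamma|=1$, and $u_{k+1}$ is the reflection of $u_k$ across $n^\perp$, we find $\dot\gamma=u_{k+1}$ just after $\tau_k$.

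The concave function $|\gamma(t)-p(\tau_{k+1})|^2-(\tau_{k+1}-t)^2$ then vanishes on an interval, so it is nonpositive everywhere. Hence $\gamma(\tau_{k+1})=p(\tau_{k+1})$. As $\gamma$ has unit speed, $\gamma=p$ on $[\tau_k,\tau_{k+1}]$, which completes the induction.

It remains to examine $\gamma$ after time $1$. Near this time $e_0$ is admissible, so $\gamma_0$ is convex. Therefore $\gamma_0$ is increasing and at least $z$ on some interval $[1,1+\delta)$. By \eqref{eq:wall2}, all the $H_j(\gamma)$ are positive there. Each $\gamma_j$ with $j\ge1$ equals $l_j$ on $[\tau_j,1]$, and by \eqref{eq:affine} it keeps this value on $[1,1+\delta)$. The unit speed forces $\gamma(t)=p(1)+(t-1)e_0$ on this interval.

The right derivative of $|\gamma|^2/2$ at time $1$ is thus $z$. Its left derivative is $\lim_k\langle p(\tau_k),u_k\rangle=z/2$. This contradicts \eqref{eq:concave} for $y=0$.
\end{proof}

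\end{document}
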